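# Compositional LTL Proofs: Existence Is Decidable Exactly for Hierarchical Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compositional proof gives each component an LTL property over its own ports and checks that these local properties entail the global one. When components have internal state, a true global property may have no such proof. We ask whether the existence of a proof can be decided. We consider finite-state components over finite alphabets, with synchronous or asynchronous scheduling and with finite and infinite traces, and assume that every component can make at least two different observations. For each such architecture, the problem is decidable if and only if the views of the components are linearly ordered by information. In the decidable case the local properties can be computed. The algorithm extends Henckell's theorem on first-order separation from one view to any chain of views. If two views are incomparable, the problem is r.e.-complete for a fixed choice of components. It is then undecidable even for safety properties that are known to hold, and no computable function bounds the size of the local properties needed.

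## 1 Introduction

Bombardelli and Tonetta [BT26] study the following rule for asynchronous components that communicate through data ports. One proves an LTL property $\varphi_i$ of each component $\mathcal M_i$, on the traces that this component sees. One then rewrites the $\varphi_i$ as properties of the global trace and checks that they entail the global property $\varphi$. They prove the rule sound and implement it.

The local properties are supplied by the user. If the entailment fails, either stronger local properties are needed or no choice will work. This paper determines when an algorithm can tell these two situations apart.

### 1.1 Motivating example

Two components run in lockstep. The first raises a signal after an even number of idle steps, which it counts in an internal bit. The second toggles an output at every step, starting from 0. The system satisfies $G(\mathit{signal}\to\neg\mathit{toggle})$.

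LTL cannot count modulo two [Wol83]. Every LTL property of the port of the first component therefore also allows a signal after a long odd delay, and the rule cannot prove the global property. With ω-regular local properties the rule would be complete, since each component could serve as its own specification.

### 1.2 Overall contribution

An *architecture* specifies what each component sees of a global step; a component that is not scheduled sees nothing. The architecture is *hierarchical* if, of any two components, the view of one determines the view of the other. Otherwise it has a *fork*. Section 4 gives the definitions.

**Theorem 1.1.** *Fix an architecture over finite alphabets in which every view has at least two letters.*

1. *If it is hierarchical, one can decide whether given finite-state components and a given regular global property have a compositional LTL proof, and compute a proof if there is one.*
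2. *If it has a fork, there are fixed finite-state components, without fairness conditions, for which the set of LTL properties having a compositional LTL proof is r.e.-complete. The problem stays undecidable for safety properties that the composition satisfies. No computable function of the global property bounds the size of a smallest proof.*

For two components in lockstep with disjoint ports over a suitable fixed alphabet, part 2 holds with two copies of one two-state automaton. Model checking this four-state system is decidable, as is checking any proposed compositional proof. Whether a proof exists is not.

Forks are common. There is one whenever two components each have a private port, or can each be scheduled without the other.

### 1.3 Outline

Section 2 discusses earlier work, Section 3 recalls facts about the logic, and Section 4 defines the problem. Sections 5 and 6 prove the two parts of Theorem 1.1. Section 7 lists what remains open.

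## 2 Related works

Namjoshi and Trefler [NT10] and Maier [Mai03] ask whether given compositional rules are complete. We ask which instances an incomplete rule can prove. Assumption learning [CGP03] computes local specifications, but these are automata, so the obstacle of Section 1.1 does not arise.

The closest result is Henckell's computation of aperiodic pointlike sets [Hen88]. Almeida [Alm99] connected it with first-order separation and covering; see also [PZ18]. Place and Zeitoun [PZ16] gave a new proof and extended it to infinite words. It also decides the existence of LTL interpolants [KWZ25]. In our terms, these results concern the case in which all components have the same view. Section 5 adapts the induction of [PZ16], which builds on [Wil99], including its use of a group in the minimal ideal. The new ingredient is a closure operation that can be carried through a chain of projections.

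The dichotomy resembles that of distributed synthesis [PR90, FS05], from which we take the word "fork" and the use of one powerset per level. There, the unknowns are implementations. Here the implementations are given, and the unknowns are logical over-approximations of them.

Barceló, Figueira and Morvan [BFM27] recently proved that separability of automatic relations by recognizable relations is undecidable, as is star-free colorability of automatic graphs. Like us, they reduce from the inseparability of accepting and rejecting computations. Their negative instances have no regular solution at all. All our instances have the same regular solution, and only the existence of a first-order one is in question.

We know of no earlier decidability or undecidability result for our problem with different views.

## 3 LTL and first-order equivalence

Write $\Gamma^\infty=\Gamma^*\cup\Gamma^\omega$. A subset is *regular* if it is the union of a regular and an ω-regular language. We use LTL with past operators over finite and infinite words, with a test for the empty word, and identify a formula with its set of models. LTL defines, effectively, the same languages as first-order logic with order (FO) [Kam68, DG08]. These languages are closed under concatenation and under preimages of morphisms that rename or erase letters.

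Write $u\equiv_k v$ if $u$ and $v$ satisfy the same FO sentences of quantifier rank $k$. We always take $k\ge2$. The following facts are standard consequences of Ehrenfeucht–Fraïssé games.

- **(E1)** The relation $\equiv_k$ has finitely many classes, each definable at rank $k$. It is compatible with finite and infinite concatenation and is preserved by morphisms.
- **(E2)** $u^N\equiv_k u^{N+1}$ for finite $u$ and $N\ge 2^k$.
- **(E3)** If $u$ is finite and $uv\equiv_{k+1}w$, then $w=u'v'$ with $u'$ finite, $u\equiv_k u'$ and $v\equiv_k v'$.

The next lemma is also known; the argument is the one in [Tho90].

**Lemma 3.1.** *Let $X,E$ be $\equiv_k$-classes of finite words with $\varepsilon\notin E$ and $EE\subseteq E$. Then $XE^\omega$ is FO-definable.*

*Proof.* Consider the following FO condition on $w$. There is a position $x$ with $w[0,x)\in X$, and there are infinitely many $y>x$ such that $w[x,y)\in E$ and $w[x,y')\equiv_k w[y,y')$ for some $y'>y$.

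Every word of $XE^\omega$ satisfies it. Conversely, choose such positions $y_1<y_2<\cdots$ with $y_{i+1}>y_i'$. Then $w[y_i,y_{i+1})\equiv_k w[x,y_{i+1})\in E$ for all $i$. ∎

## 4 Compositional reasoning

### 4.1 Formal problem

**Definition 4.1.** An *architecture* is a finite alphabet $\Sigma$ of global steps with *views* $\pi_i:\Sigma\to\Gamma_i\cup\{\varepsilon\}$, for $1\le i\le n$, where every letter of $\Gamma_i$ is in the image of $\pi_i$. Views extend letter by letter to maps $\Sigma^\infty\to\Gamma_i^\infty$.

Write $i\preceq j$ if $\pi_j\sigma=\pi_j\sigma'$ implies $\pi_i\sigma=\pi_i\sigma'$ for all $\sigma,\sigma'\in\Sigma\cup\{\varepsilon\}$. A *fork* is a pair of incomparable components. An architecture without a fork is *hierarchical*.

**Definition 4.2.** An *instance* consists of regular languages $L_i\subseteq\Gamma_i^\infty$, the behaviours of the components, and a regular property $\varphi\subseteq\Sigma^\infty$. The composition *satisfies* $\varphi$ if $\bigcap_i\pi_i^{-1}(L_i)\subseteq\varphi$. A *compositional LTL proof* is a tuple of LTL formulas $\varphi_i$ over $\Gamma_i$ such that
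$$L_i\subseteq\varphi_i\ \text{ for all } i,\qquad\qquad \bigcap_i\pi_i^{-1}(\varphi_i)\subseteq\varphi .$$

These are inclusions of regular languages. So the instances having a proof are recursively enumerable, and enumeration finds a proof whenever one exists.

**Definition 4.3.** A *witness of rank $k$* is a trace $z\notin\varphi$ such that, for each $i$, the view $\pi_i z$ is $\equiv_k$-equivalent to a word of $L_i$.

**Lemma 4.4.** *An instance has a compositional LTL proof if and only if, for some $k$, it has no witness of rank $k$.*

*Proof.* The least superset of $L_i$ definable at rank $k$ is the union of the $\equiv_k$-classes that meet $L_i$. These supersets form a proof exactly when there is no witness of rank $k$. ∎

### 4.2 Interface transition systems and truncated semantics

Over finite data domains, the composition in [BT26] has the form above. A letter records the inputs, the scheduling variables and the next outputs of one transition, and an initial letter records the initial outputs. The view $\pi_i$ erases the transitions in which component $i$ does not run and keeps its ports in the others. Scheduling and frame constraints become a premise of $\varphi$. The rewriting of [BT26] expresses $\pi_i^{-1}(\varphi_i)$.

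We add one feature: a component may have internal state that its local property cannot mention. Without internal state, a finite-domain component can be described by its own LTL formula.

In [BT26], local properties are read in the weak semantics of [EFH+03]. For nonempty prefix-closed $L_i$, this does not change which instances have proofs. Weakly defined languages are FO-definable. Conversely, let $K\supseteq L_i$ be FO-definable. Take a pure past formula $\chi$ for its nonempty finite words and a formula $\psi$ for its infinite words. The formula $F(p\wedge\neg p)$ holds weakly exactly on finite traces. Hence $G\chi\wedge(\psi\vee F(p\wedge\neg p))$ weakly defines a language between $L_i$ and $K$.

## 5 Hierarchical architectures

Number the components so that $1\preceq2\preceq\dots\preceq n$, and let $B$ be the complement of $\varphi$. By Lemma 4.4 we must decide whether there are witnesses of all ranks.

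### 5.1 Reduction to finite synchronous traces

**Lemma 5.1.** *We may assume, effectively, that $B$ and all $L_i$ consist of nonempty finite words and that no view erases a letter.*

*Proof.* **Infinite traces.** As in [CNP93], we encode lassos using a new letter $\#$, which all components see. For a regular $L$, fix a Büchi automaton for its infinite words. Let $L^\#$ consist of:

- the words $u\#$ with $u\in L$ finite;
- the words $u\#v$ with $v\neq\varepsilon$ such that $u$ leads to a state that has a $v$-labelled loop through an accepting state.

This language is regular. If $u\#v\in L^\#$ then $uv^\omega\in L$, where $\varepsilon^\omega=\varepsilon$. Pumping an accepting run also gives:

(∗) If $L$ meets $XE^\omega$, where $\varepsilon\notin E$, $XE\subseteq X$ and $EE\subseteq E$, then $L^\#$ meets $X\#E$.

Replace $B$ and $L_i$ by $B^\#$ and $L_i^\#$. By (E1) and (E3), a new witness $u\#v$ of rank $k+2$ gives an old witness $uv^\omega$ of rank $k$.

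Conversely, given $k$, choose $k'\ge k$ such that all the languages of Lemma 3.1 over the $\Gamma_i$ are definable at rank $k'$. Let $z$ be an old witness of rank $k'$, with $\pi_iz\equiv_{k'}u_i\in L_i$. If $z$ is finite, then $z\#$ is a new witness of rank $k$.

Otherwise Ramsey's theorem gives $\equiv_k$-classes $X,E$ as in (∗) with $z\in XE^\omega$. Pick $z'\in B^\#\cap X\#E$. Let $X_i,E_i$ be the classes containing $\pi_iX$ and $\pi_iE$. If $E_i=\{\varepsilon\}$, then $u_i\in X_i$. If not, then $u_i\in X_iE_i^\omega$ by the choice of $k'$, and (∗) applies. In both cases $L_i^\#$ meets $X_i\#E_i$. So $z'$ is a new witness of rank $k$.

**Erasing.** Add a blank letter $\square$. The new view $\pi_i'$ maps to $\square$ both $\square$ and the letters erased by $\pi_i$, and otherwise agrees with $\pi_i$. Allow blanks anywhere in the words of $B$ and $L_i$. Deleting the blanks from a new witness gives an old witness of the same rank.

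Conversely, let $\mathrm{pad}(z)$ insert $2^k$ blanks before, between and after the letters of $z$. By (E2), $\pi_i'\mathrm{pad}(z)\equiv_k\mathrm{pad}(\pi_iz)$. Padding preserves $\equiv_k$, so it turns old witnesses of rank $k$ into new ones.

Both steps preserve the chain of views. ∎

### 5.2 Saturation

Add a view $\pi_0$ onto a one-letter alphabet $\Gamma_0$. For $0\le j<n$ there is a letter-to-letter map $\lambda_j$ with $\pi_j=\lambda_j\pi_{j+1}$. Write $y\approx_j^k z$ for $\pi_jy\equiv_k\pi_jz$. This is a congruence, and $\approx^k_{j+1}$ refines $\approx^k_j$.

Let $h:\Sigma^+\to M$ be a morphism to a finite semigroup that recognizes $B$ and every $\pi_j^{-1}(L_j)$.

**Definition 5.2.** Let $R_{n+1}=M$, ordered by equality. For $j=n,\dots,0$, let $R_j$ be the set of downward closed subsets of $R_{j+1}$. It is ordered by inclusion and has the product $st={\downarrow}\{ab: a\in s,\ b\in t\}$, where $\downarrow$ denotes downward closure. Fix $\nu\ge1$ such that all $\nu$-th powers in all $R_j$ are idempotent.

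For $a\in M$ put $a^\sharp=a^\nu$. For $j=n,\dots,0$, call $T\in R_j$ *closed* if $a,b\in T$ implies $ab\in T$ and $a^\sharp\in T$. For $s\in R_j$, let $\mathrm{cl}(s)$ be the least closed element above $s$, and put
$$s^\sharp=s^\nu\,\mathrm{cl}(s)\,s^\nu .$$

All these operations are computable and monotone, and $s^\sharp=s^\nu s^\sharp=s^\sharp s^\nu$. For $j\le n$, the product distributes over unions, and $s^{2\nu+i}\le s^\sharp$ for all $i\ge1$.

**Definition 5.3.** For $z\in\Sigma^+$ put $\tau^k_{n+1}(z)=h(z)$ and
$$\tau_j^k(z)={\downarrow}\{\tau_{j+1}^k(y): y\approx_j^k z\}\in R_j\qquad(1\le j\le n).$$
For $H\subseteq\Gamma_j^+$ put
$$\mu_j(H)=\bigcap_k{\downarrow}\{\tau^k_{j+1}(y):\pi_jy\in H\}\in R_j\qquad(0\le j\le n).$$

The values $\tau_j^k(z)$ decrease as $k$ grows, so the intersection is attained for all large $k$. We also have
$$\tau_j^{k+1}(zz')\ \le\ \tau_j^k(z)\,\tau_j^k(z')\ \le\ \tau_j^k(zz'). \tag{1}$$
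Both inequalities follow by downward induction on $j$. The second uses that $\approx_j^k$ is a congruence. The first uses (E3), which splits any $y\approx_j^{k+1}zz'$ as $y_1y_2$ with $y_1\approx_j^kz$ and $y_2\approx_j^kz'$. Consequently
$$\mu_j(H\cup H')=\mu_j(H)\cup\mu_j(H'),\qquad \mu_j(HH')\le\mu_j(H)\,\mu_j(H'). \tag{2}$$

**Lemma 5.4.** *Let $1\le j\le n+1$, and let $N\ge2^k$ be a multiple of $\nu$. If $s\le\tau_j^k(z)$, then $s^\sharp\le\tau_j^k(z^N)$.*

*Proof.* We use downward induction on $j$; the case $j=n+1$ is immediate. For $j\le n$ let $T=\bigcup_{i\ge1}\tau_j^k(z^i)$. It includes $s$ and is closed under products by (1). If $a\le\tau^k_{j+1}(y)$ with $y\approx_j^kz^i$, then by induction $a^\sharp\le\tau_{j+1}^k(y^N)\in T$.

Thus $\mathrm{cl}(s)\le T$. By (1) and (E2),
$$s^\sharp\le s^NTs^N\le\bigcup_{i\ge1}\tau_j^k(z^{2N+i})=\tau_j^k(z^N).\qquad∎$$

### 5.3 Completeness of the saturation

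**Definition 5.5.** A nonempty FO language $P$ of nonempty finite words is *parsable* if every word of $P^+$ factors uniquely into words of $P$, and one FO formula selects the first positions of the factors in all these words.

If $P$ is parsable, then $P^+$ is FO-definable. Its nonempty FO subsets are parsable, and so are its preimages under the $\lambda_j$. If $P$ is the disjoint union of nonempty FO languages $C$ and $D$, then $C^+D^+$ is parsable: cut wherever a $D$-factor is followed by a $C$-factor.

**Lemma 5.6.** *If $0\le j\le n$ and $H\subseteq\Gamma_j^+$ is parsable, then $\mu_j(H^+)\le\mathrm{cl}(\mu_j(H))$.*

*Proof.* We use downward induction on $j$. The case $j=n$ holds because $\mu_n(H)=h(\pi_n^{-1}H)$. Let $j<n$, write $\mu=\mu_{j+1}$, and assume the lemma for $\mu$.

For $T\in R_j$, call a language over $\Gamma_{j+1}$ *$T$-covered* if it is a finite union of FO languages $K$ with $\mu(K)\in T$. The union can be made disjoint. If $T$ is closed, then by (2) the $T$-covered languages are closed under union and concatenation.

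For every FO language $J\subseteq\Gamma_j^+$,
$$\mu_j(J)\le T\iff\lambda_j^{-1}J\text{ is $T$-covered}. \tag{3}$$
For the forward direction, take $k$ so large that $\mu_j(J)$ is attained and $\lambda_j^{-1}J$ is a union of $\equiv_k$-classes. Each such class $K$ contains some $\pi_{j+1}y$, and $\mu(K)\le\tau^k_{j+1}(y)\in T$.

For the converse, take $k$ so large that each $K$ in the cover is a union of $\equiv_k$-classes and $\mu(K)$ is attained. Then $\pi_{j+1}y\in K$ implies $\tau_{j+1}^k(y)\le\mu(K)\in T$.

Apply (3) to $H$ and to $H^+$, with $T=\mathrm{cl}(\mu_j(H))$. It remains to prove the following.

**Claim.** *Let $T\in R_j$ be closed. Let a parsable $P$ be the disjoint union of nonempty FO languages $P_1,\dots,P_m$ with $s_i:=\mu(P_i)\in T$. Then $P^+$ is $T$-covered.*

We use lexicographic induction on $(|T|,m)$. We may assume that $T$ is the least closed set containing the $s_i$.

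*Case 1: $m=1$.* We have $P^+=P\cup\dots\cup P^{2\nu}\cup P^\nu P^+P^\nu$. By (2) and the lemma for $\mu$, the values of these languages are at most $s_1,\dots,s_1^{2\nu}$ and $s_1^\sharp$. All of these lie in $T$.

*Case 2: $m\ge2$ and $T':={\downarrow}\{s_it:t\in T\}\ne T$ for some $i$.* We have $T'\subsetneq T$ and $T'T\subseteq T'$. Since $a^\sharp=a^\nu a^\sharp$, the set $T'$ is closed.

Let $C=P\setminus P_i$. By induction on $m$, both $P_i^+$ and $C^+$ are $T$-covered, and hence so is $P_i^*C^+$. By (2), the parsable language $P'=P_i\cdot P_i^*C^+$ is $T'$-covered. By induction on $|T|$, so is $P'^+$. Finally,
$$P^+=C^*P'^*P_i^*\setminus\{\varepsilon\}$$
is a finite union of products of $T$-covered languages. The case ${\downarrow}\{ts_i:t\in T\}\neq T$ is symmetric.

*Case 3: ${\downarrow}\{s_it:t\in T\}=T={\downarrow}\{ts_i:t\in T\}$ for all $i$.* Let $v=\bigcup T\in R_{j+1}$. This union makes sense because $j+1\le n$. By distributivity, $s_iv=v=vs_i$ and $vv\le v$. We show that $v\in T$.

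Let $Q$ be the set of elements of $T$ that lie above some nonempty product of the $s_i$. It is closed under products and $\sharp$, so ${\downarrow}Q$ is closed. Hence ${\downarrow}Q=T$ and $\bigcup Q=v$. Each $q\in Q$ satisfies $v\le qv\le vv\le v$, and likewise $vq=v$.

Take an idempotent $e$ in the minimal ideal of the finite semigroup $Q$. Then $G=eQe$ is a group with identity $e$, and $\bigcup G=eve=v$. For $g\in G$, the element $g^\sharp\in T$ lies above both $g$ and $e$. So the product of all the $g^\sharp$, in any order, lies above every element of $G$. This product is in $T$, and therefore $v\in T$.

Now $\mu(P)\le v$ and $P^+=P\cup PP\cup PP^+P$. By the lemma for $\mu$, these three languages have values at most $v$, $v$ and $v\,\mathrm{cl}(v)\,v$. Since $v=s_1v\le vv\le v$, the last value equals $v^\sharp\in T$. ∎

**Theorem 5.7.** *For all sufficiently large $k$,*
$${\downarrow}\{\tau_1^k(z):z\in\Sigma^+\}=\mathrm{cl}\big({\downarrow}\{\tau_1^2(\sigma):\sigma\in\Sigma\}\big).$$

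*Proof.* A one-letter word is $\equiv_2$-equivalent only to itself. So $\tau_1^k(\sigma)$ is computable and does not depend on $k$, and the right side is $\mathrm{cl}(\mu_0(\Gamma_0))$.

The left side is closed, by (1) and Lemma 5.4, so it includes the right side. For large $k$ it equals $\mu_0(\Gamma_0^+)$, and Lemma 5.6 gives the other inclusion. ∎

**Proof of Theorem 1.1(1).** Put $\mathrm{flat}(a)=\{a\}$ for $a\in M$, and $\mathrm{flat}(t)=\bigcup_{a\in t}\mathrm{flat}(a)$ for $t\in R_j$. Since the views are nested,
$$\mathrm{flat}(\tau_j^k(z))=\{h(y):y\approx_j^kz\}.$$
This set meets $F_j:=h(\pi_j^{-1}L_j)$ exactly when $\pi_jz$ is $\equiv_k$-equivalent to a word of $L_j$.

Call $a\in M$ *critical* if $a\in h(B)$. For $1\le j\le n$, call $t\in R_j$ *critical* if it has a critical member and $\mathrm{flat}(t)$ meets $F_j$. This property is upward closed.

If $z$ is a witness of rank $k$, then every $\tau_j^k(z)$ is critical. Conversely, if $\tau_1^k(z_1)$ is critical, choose successively $z_{j+1}\approx_j^kz_j$ with $\tau_{j+1}^k(z_{j+1})$ critical. Nesting gives $z_{n+1}\approx_j^kz_j$ for all $j$, so $z_{n+1}$ is a witness of rank $k$.

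A witness is also a witness of every smaller rank. Hence a proof exists exactly when the computable set in Theorem 5.7 has no critical member. In that case enumeration finds one. ∎

## 6 Architectures with a fork

We first treat two components in lockstep, with global alphabet $A\times A$ and the two projections $\rho_1,\rho_2$ as views.

Each component counts modulo two within blocks of its trace. To hide a wrong count from LTL, every block must contain two stretches that look alike to the component but occur at different parities. We arrange that these stretches contain further blocks, which need such pairs in turn. The result is a chain of pairwise linked stretches whose length keeps doubling, and a Turing machine runs along the chain. Acceptance makes the process impossible, while rejection lets it stop.

### 6.1 The components and the global property

Fix a deterministic one-tape Turing machine whose sets of accepted and rejected inputs are effectively inseparable [Rog67]. For example, let it run program $x$ on input $x$, accept on output 0 and reject on output 1. Its head never leaves the left end of the tape. A rejecting configuration is its own successor, and an accepting one has none. Write $c_1,c_2,\dots$ for the run on $x$. Bits are added modulo 2.

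**Slots.** The alphabet $A$ consists of *headers* and *body letters*. A header has a *mask* in $\mathbb Z_2^2$ and a *kind*, which is $\mathsf b$, $\mathsf d$, or a pair of bits $(p,\beta)$. A body letter is a configuration symbol paired with a binary digit. A *slot* is a header followed by body letters.

A slot of kind $(p,\beta)$ carries the *message* $(j,c,p,\beta)$ if its body spells a non-accepting configuration $c$, padded with blanks, and a number $j\ge1$, written least significant digit first and padded with zeros. The message is *final* if $j+1$ is a power of two, $\beta=1$, and $c$ is not rejecting.

**Definition 6.1.** Let $L\subseteq A^\infty$ be the set of words in which every $\mathsf b$-header is preceded by an even number of $\mathsf d$-headers.

This is the set of traces of a two-state automaton. It is prefix-closed and does not depend on $x$.

**Cells.** A *cell* is a pair of slots of equal length, on *side* 1 and *side* 2, read as a word over $A\times A$. The sum of its two masks is a pair of bits, called its *phase on side 1* and its *phase on side 2*. A cell with the message $(j,c,p,\beta)$ on side $i$ *sends* it if its phase on side $i$ is $p$, and *receives* it otherwise.

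**Definition 6.2.** Let $W_x$ be the set of finite sequences of at least two cells that satisfy the following conditions.

- **(W1)** The first and last cells are frames.
- **(W2)** On each side, the phase is 0 at a $\mathsf b$-slot, differs from the previous phase at a $\mathsf d$-slot, and equals the previous phase at a message.
- **(W3)** On each side, the cell just before a $\mathsf b$-slot, if there is one, has phase 1.
- **(W4)** Every cell has one of the following five types.

| Type | Contents |
|---|---|
| frame | $\mathsf b$ on both sides |
| seed | $\mathsf d$ on side 1 and $\mathsf b$ on side 2 |
| source | $\mathsf d$ on side 2; sends $(1,c_1,p,p)$ on side 1 |
| relay | receives a non-final $(j,c,p,\beta)$ on one side; sends $(j+1,\mathrm{succ}(c),p',\beta+p')$ on the other |
| stop | receives a final message on one side; $\mathsf b$ on the other |

Machine steps and binary increments on aligned words are FO-definable. So $W_x$ is FO-definable, effectively in $x$.

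A *block* is the sequence of slots strictly between two consecutive $\mathsf b$-slots. Its *gaps*, numbered from 1, are the possibly empty sequences strictly between its consecutive $\mathsf d$-slots. For $z\in W_x$, the *$i$-blocks* and *$i$-gaps* are the sequences of cells that correspond to blocks and gaps of $\rho_iz$.

By (W2) and (W3), every $i$-block has an odd number of $\mathsf d$-slots on side $i$, and its $j$-th gap has phase $j\bmod2$ on that side. In particular,
$$\rho_1z\notin L\quad\text{for all }z\in W_x. \tag{4}$$
Call $z\in W_x$ *$k$-deceptive* if both $\rho_1z$ and $\rho_2z$ are $\equiv_k$-equivalent to words of $L$.

**Orientations.** Let $\mathrm{side}(j)$ be 1 for odd $j$ and 2 for even $j$. An *orientation* is a bit string $o=o_1\cdots o_{N-1}$. Its *weight* is the sum of its bits, and its *mirror* $\bar o$ is given by $\bar o_j=1+o_{N-j}$. For even $N$, the strings $o$ and $\bar o$ have different weights. Put
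$$\mathrm{msg}_j(o)=(j,\ c_j,\ o_j,\ o_1+\dots+o_j).$$

### 6.2 Accepting computations

**Lemma 6.3.** *For every $r$ there is $k$ with the following property. In a $k$-deceptive word, every $i$-block has an odd-numbered gap and an even-numbered gap whose $\rho_i$-images are $\equiv_r$-equivalent.*

*Proof.* Let $O$ be a set of $\equiv_r$-classes. Call a $\mathsf d$-slot of a block *marked* if it is the last one of the block, or if the gap after it belongs to a class in $O$. Let the FO sentence $\chi_O$ say that some block has a $\mathsf d$-slot, its first $\mathsf d$-slot is marked, and exactly one of any two consecutive $\mathsf d$-slots in it is marked.

Such a block has an odd number of $\mathsf d$-slots, so $\chi_O$ is false on $L$. Let $k$ bound the ranks of the finitely many $\chi_O$.

Suppose that an $i$-block of $z\in W_x$ has no pair of gaps as in the statement. Let $O$ be the set of classes of its odd-numbered gaps. Then exactly its odd-numbered $\mathsf d$-slots are marked. So $\rho_iz\models\chi_O$, and $z$ is not $k$-deceptive. ∎

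**Lemma 6.4.** *If the machine accepts $x$, then for some $k$ no word of $W_x$ is $k$-deceptive.*

*Proof.* Let $c_t$ be the accepting configuration. Choose $r_0\ge2$ such that, for each of the finitely many messages $(j,c_j,p,\beta)$ with $j<t$, the slots carrying it are definable at rank $r_0$. Let $r=r_0+4t$, take $k$ from Lemma 6.3, and suppose that $z$ is $k$-deceptive.

A *chain of level $m\ge1$* consists of $N=2^m$ intervals of cells $y_1,\dots,y_N$ of $z$ and an orientation $o$ of length $N-1$, subject to two conditions.

- **(C1)** For $j<N$, the following hold on $\mathrm{side}(j)$. All slots of $y_j$ and $y_{j+1}$ are messages. The phase is $o_j$ throughout $y_j$ and $1+o_j$ throughout $y_{j+1}$. The two views are equivalent at rank $r-4(m-1)$.
- **(C2)** Each of $y_1$ and $y_N$ is immediately preceded and followed by a cell with $\mathsf b$ on side 2.

There is a 1-block by (W1), and its gaps are delimited by seeds. So Lemma 6.3 gives a chain of level 1. We show that a chain of level $m\le t$ forces $2^m-1<t$ and yields a chain of level $m+1$. At $m=t$ this is a contradiction.

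The reverse of a chain is a chain with orientation $\bar o$, so we may assume that $o$ has weight 1. By (C2), $y_1$ contains a 2-block. Lemma 6.3 gives two gaps $g_1,g_1'$ of this block that have opposite phases and $\equiv_r$-equivalent views on side 2.

Let $e_1,f_1$ be the source cells that delimit $g_1$. We transport $e_1g_1f_1$ along the chain. Given $e_jg_jf_j$ inside $y_j$, cut $y_j$ into five parts at their boundaries and apply (E3) four times on $\mathrm{side}(j)$. Being empty, starting with a header, and having exactly one header are properties of rank 2. We therefore obtain cells $e_{j+1},f_{j+1}$ of $y_{j+1}$, with an interval $g_{j+1}$ between them. On $\mathrm{side}(j)$, these three are equivalent to $e_j$, $f_j$ and $g_j$ at rank $r-4m\ge r_0$.

We claim that $e_j$ sends $\mathrm{msg}_j(o)$ on $\mathrm{side}(j)$ for each $j<N$. This holds for the source $e_1$. Suppose it holds for $j$. Messages never carry an accepting configuration, so $j<t$. By the choice of $r_0$, the cell $e_{j+1}$ has the same message on that side. Its phase there is $1+o_j$, so it receives the message. If $j+1<N$, its other slot is a message by (C1). It is then a relay whose phase on the other side is $o_{j+1}$, and it sends $\mathrm{msg}_{j+1}(o)$. This proves the claim, and also $N-1<t$.

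The cell $e_N$ receives $\mathrm{msg}_{N-1}(o)$. This message is final, because $N=2^m$, the weight of $o$ is 1, and the run never rejects. So $e_N$ is a stop and has $\mathsf b$ on side 2. The same argument applies to $f_N$.

Transport $g_1'$ in the same way. Then
$$g_N',\dots,g_1',\ g_1,\dots,g_N$$
is a chain of level $m+1$. The middle link lies on side $2=\mathrm{side}(N)$, and the other links are inherited from the old chain. The two ends are delimited by stops, which gives (C2). ∎

### 6.3 Rejecting computations

**Lemma 6.5.** *If the machine rejects $x$, then $W_x$ contains a $k$-deceptive word for every $k$.*

*Proof.* Let $m_*$ be the least $m\ge1$ such that $c_{2^m-1}$ is rejecting. All slots below have the same length, large enough for $j$ and $c_j$ with $j\le2^{m_*}$. Let $K=2^k+1$.

Call a $\mathsf b$-free sequence of slots *ambiguous* if it has an odd number of $\mathsf d$-slots and is $\equiv_k$-equivalent to a $\mathsf b$-free sequence with an even number.

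We use the orientations given by a paperfolding recursion. Let $o^0$ be empty, and let
$$o^{m+1}=o^m\,\delta_m\,\overline{o^m},$$
where the bit $\delta_m$ makes the weight 0. The mirror of $o^{m+1}$ is $o^m(1+\delta_m)\overline{o^m}$. So both $o^m$ and its mirror begin with $o^{l}$ for every $l<m$. Two facts follow.

- For $j<2^m$, no message $\mathrm{msg}_j(o^m)$ is final.
- For $1\le m\le m_*$ and $j<2^m$, the message $\mathrm{msg}_j(\overline{o^m})$ is final exactly when $j=2^m-1$ and $m<m_*$.

**Arrays.** Let $0\le m\le m_*$ and $N=2^m$. An *array of level $m$* consists of *tracks* $v_0,\dots,v_N$, which are sequences of equally many slots. Track $v_j$ lies on $\mathrm{side}(j)$. For $1\le j\le N$, *row* $j$ is the sequence of cells formed by $v_{j-1}$ and $v_j$. We require the following.

- **(A1)** For $0<j<N$, track $v_j$ contains only messages. On its side, row $j$ has constant phase $o^m_j$ and row $j+1$ has constant phase $1+o_j^m$.
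- **(A2)** On the *outer* tracks $v_0$ and $v_N$, the phases of rows 1 and $N$ obey (W2), starting from a previous phase of 0.
- **(A3)** All cells obey (W4).
- **(A4)** When an outer track is cut at its $\mathsf b$-slots, all the pieces are ambiguous.

An array of level 0 has one row. Adding a frame at each end gives a word of $W_x$, where (W3) follows from the odd counts in (A4). Replacing each block by its even equivalent shows that this word is $k$-deceptive. It therefore suffices to construct arrays, by downward induction on $m$.

**Columns.** A column adds one slot to each track. We use two kinds. In both, $p$ denotes the phase that (A2) prescribes at the slot concerned.

- A *forward* column $\mathsf F$ has $\mathsf d$ on $v_0$, the message $\mathrm{msg}_j(o^m)$ on $v_j$ for $0<j<N$, and $(N,c_N,p,p)$ on $v_N$.
- A *backward* column $\mathsf B$ has $\mathsf d$ on $v_N$ and $\mathrm{msg}_j(\overline{o^m})$ on $v_{N-j}$ for $0<j<N$. On $v_0$ it has $\mathsf b$ if $m<m_*$, and $(N,c_N,p,1+p)$ if $m=m_*$.

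All $\mathsf d$-slots are the same word, with mask $(0,0)$. When a column is appended, (A1) and (A2) prescribe both phases of each new cell. Starting from the $\mathsf d$-slot, we choose the other masks one after another to produce these phases.

By the two facts above, the new cells obey (W4). A forward column is a source followed by relays. A backward column is a seed if $m=0$. Otherwise, read from $v_N$, it is a source followed by relays, except that its last cell is a stop when $m<m_*$.

**Level $m_*$.** Take $\mathsf F^K\mathsf B^K$. Each outer track consists of $\mathsf d^K$ and some messages, and is ambiguous by (E2).

**From level $m+1$ to level $m$.** Let $v'_0,\dots,v'_{2N}$ be an array of level $m+1$, and fold it at its middle track $v=v'_N$. This gives the two families
$$(v'_0,v'_1,\dots,v'_N)\qquad\text{and}\qquad(v'_{2N},v'_{2N-1},\dots,v'_N).$$
Both satisfy (A1) at level $m$, because $o^{m+1}$ and its mirror begin with $o^m$. Their last rows have constant, opposite phases on the side of $v$. Call the families $Y_0$ and $Y_1$ according to this phase, and form, track by track,
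$$\mathsf F^K\,(\mathsf B\,Y_1\,\mathsf B\,Y_0)^K\,\mathsf B\,\mathsf F^K .$$

Conditions (A1) and (A3) hold in every part. On the new track $v_0$, each $\mathsf B$ resets the phase to 0, as $Y_0$ and $Y_1$ require. On the new track $v_N$, the columns $\mathsf B$ set the phase alternately to 1 and 0, matching the $Y_1$ or $Y_0$ that follows. So (A2) holds.

Each piece of $v_0$ is either $\mathsf d^K$ or a piece of an outer track of the given array, and is thus ambiguous. The track $v_N$ has the form $u\,(\mathsf d\,v)^{2K}\,\mathsf d\,u'$, where $u$, $v$ and $u'$ contain only messages. It has $2K+1$ slots of kind $\mathsf d$, and by (E2) it is equivalent to $u\,(\mathsf d\,v)^{2K+1}\,\mathsf d\,u'$. So (A4) holds. ∎

### 6.4 Arbitrary forks

Call a nonerasing morphism *decodable* if it is injective on letters and has a finite set of nonempty *markers* with the following property. In every concatenation of codewords, that is, of images of letters, a marker ends at a position exactly when one of the codewords does. The identity is decodable.

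If $\kappa$ is decodable, then FO can locate and decode the codewords in $\kappa(u)$. Hence images of FO languages of finite words are effectively FO-definable. Moreover, for each $k$ there is $k'$ such that $\kappa(u)\equiv_{k'}\kappa(u')$ implies $u\equiv_ku'$.

**Lemma 6.6.** *Suppose that components 1 and 2 form a fork and that $|\Gamma_1|,|\Gamma_2|\ge2$. Then there are decodable morphisms $\kappa:(A\times A)^*\to\Sigma^*$ and $\kappa_i:A^*\to\Gamma_i^*$ with $\pi_i\kappa=\kappa_i\rho_i$ for $i=1,2$.*

*Proof.* Choose $\sigma_0,\sigma_1\in\Sigma\cup\{\varepsilon\}$ that $\pi_1$ distinguishes and $\pi_2$ does not. Choose $\theta_0,\theta_1$ symmetrically. Identify $A$ with $\{1,\dots,m\}$, let $D=2m+1$, and list $\Sigma=\{e_0,\dots,e_s\}$. Put
$$\kappa(a,a')=\sigma_1^{a}\sigma_0^{m-a}\ \theta_1^{a'}\theta_0^{m-a'}\ w,\qquad w=e_0^{D}e_1^{2D}\cdots e_s^{2^sD}.$$
The word $\pi_1\kappa(a,a')$ depends only on $a$, and determines $a$. Call it $\kappa_1(a)$, and define $\kappa_2$ likewise.

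Let $\pi$ be $\pi_1$, $\pi_2$ or the identity. The word $\pi w$ contains two different letters, so it ends in $qp^\ell$ for some letters $q\ne p$. If $e_t$ is the last letter that $\pi$ does not erase, then $\ell\ge2^tD$. The part of a codeword before its suffix $p^\ell$ ends in $q$ and has length at most $2m+(2^t-1)D<\ell$. No occurrence of $p^\ell$ can start in this part, since it would cover that $q$. So $qp^\ell$ occurs exactly at the ends of codewords and serves as the marker. ∎

**Proof of Theorem 1.1(2).** Take $\kappa,\kappa_1,\kappa_2$ from Lemma 6.6. For $i=1,2$, let $L_i$ consist of the words of $\kappa_i(L)$ and their prefixes. For the other components let $L_i=\Gamma_i^\infty$. These are trace sets of finite automata without fairness conditions, and they do not depend on $x$. Let $\varphi_x$ be an LTL formula for the safety property
$$\text{“no prefix belongs to }\kappa(W_x)\text{”}.$$

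*The composition satisfies $\varphi_x$ for every $x$.* Suppose that $z$ has a prefix $\kappa(y)$ with $y\in W_x$, and that $\pi_1z\in L_1$. Then $\kappa_1(\rho_1y)$ is a prefix of $\kappa_1(u)$ for some $u\in L$. Decoding shows that $\rho_1y$ is a prefix of $u$, contrary to (4).

*If $x$ is rejected, $\varphi_x$ has no proof.* Let $y$ be $k$-deceptive, by Lemma 6.5. By (E1), $\kappa(y)$ is a witness of rank $k$. So is the infinite trace $\kappa(y\,(a,a)^\omega)$ for any body letter $a$. Now apply Lemma 4.4.

*If $x$ is accepted, $\varphi_x$ has a proof.* Take $k$ from Lemma 6.4. Take $k'$ large enough to recover $\equiv_k$ through $\kappa_1$ and $\kappa_2$, and to express that a word ends in a marker.

Suppose that $z$ is a witness of rank $k'+1$. It has a prefix $\kappa(y)$ with $y\in W_x$. By (E3) and prefix closure, $\kappa_i(\rho_iy)$ is $\equiv_{k'}$-equivalent to a finite word of $L_i$. That word ends in a marker, so it is $\kappa_i(u_i)$ for some $u_i\in L$, and $u_i\equiv_k\rho_iy$. Thus $y$ is $k$-deceptive, a contradiction. Lemma 4.4 gives a proof.

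The set of $x$ for which $\varphi_x$ has a proof is therefore recursively enumerable and separates an effectively inseparable pair. Such a set is creative, and hence r.e.-complete [Rog67]. A computable bound on the size of smallest proofs would make it decidable by finite search. ∎

For the lockstep architecture over $A\times A$, all three morphisms can be the identity. Both components are then the two-state automaton of Definition 6.1, as claimed in Section 1.2.

## 7 Conclusions

For finite-state components whose views have at least two letters, the existence of a compositional LTL proof is decidable exactly when the views form a chain. With a fork, a search for local properties finds every proof that exists, but no algorithm can always tell it when to give up. One internal bit in each of two components is enough to cause this.

Two questions are left open. Our decision procedure uses one powerset for each level of the hierarchy, and we have not proved a matching lower bound. We have also not classified architectures in which every fork involves a component that sees only its own clock ticks.

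## References

- [Alm99] J. Almeida. Some algorithmic problems for pseudovarieties. *Publ. Math. Debrecen* 54, 1999.
- [BFM27] P. Barceló, D. Figueira, R. Morvan. Undecidability of colorability for automatic graphs and its consequences for separability problems. arXiv:2612.50703.
- [BT26] A. Bombardelli, S. Tonetta. Asynchronous composition of LTL properties over infinite and finite traces. *LMCS* 22(1:11), 2026. arXiv:2312.14831.
- [CGP03] J. Cobleigh, D. Giannakopoulou, C. Păsăreanu. Learning assumptions for compositional verification. *TACAS*, 2003.
- [CNP93] H. Calbrix, M. Nivat, A. Podelski. Ultimately periodic words of rational ω-languages. *MFPS*, 1993.
- [DG08] V. Diekert, P. Gastin. First-order definable languages. In *Logic and Automata: History and Perspectives*, 2008.
- [EFH+03] C. Eisner, D. Fisman, J. Havlicek, Y. Lustig, A. McIsaac, D. Van Campenhout. Reasoning with temporal logic on truncated paths. *CAV*, 2003.
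- [FS05] B. Finkbeiner, S. Schewe. Uniform distributed synthesis. *LICS*, 2005.
- [Hen88] K. Henckell. Pointlike sets: the finest aperiodic cover of a finite semigroup. *J. Pure Appl. Algebra* 55, 1988.
- [Kam68] H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.
- [KWZ25] A. Kurucz, F. Wolter, M. Zakharyaschev. From interpolating formulas to separating languages and back again. arXiv:2508.12805.
- [Mai03] P. Maier. Compositional circular assume-guarantee rules cannot be sound and complete. *FoSSaCS*, 2003.
- [NT10] K. Namjoshi, R. Trefler. On the completeness of compositional reasoning methods. *ACM TOCL* 11(3), 2010.
- [PR90] A. Pnueli, R. Rosner. Distributed reactive systems are hard to synthesize. *FOCS*, 1990.
- [PZ16] T. Place, M. Zeitoun. Separating regular languages with first-order logic. *LMCS* 12(1), 2016.
- [PZ18] T. Place, M. Zeitoun. The covering problem. *LMCS* 14(3), 2018.
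- [Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
- [Tho90] W. Thomas. Automata on infinite objects. In *Handbook of Theoretical Computer Science*, vol. B, 1990.
- [Wil99] T. Wilke. Classifying discrete temporal properties. *STACS*, 1999.
- [Wol83] P. Wolper. Temporal logic can be more expressive. *Information and Control* 56, 1983.
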